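# The least growth constant of strict local Pareto minima of order two for problems with integer data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider twice continuously differentiable multiobjective problems in $\mathbb R^n$ with a fixed total number $m\ge2$ of objectives and active inequality constraints. The gradients and Hessians at the point under study are assumed to be integral, with $\infty$-norms at most $H$. We prove that the second-order Fritz John sufficient condition, whenever it holds, gives a strict local Pareto minimum of order two with growth constant at least $H^{-O(n^m)}$. Our main result is that the exponent $n^m$ is attained. For all $n$ and $H$ above thresholds depending only on $m$, we construct $m$ sparse quadratic forms which satisfy the condition with a single multiplier, but whose growth constants are at most $H^{-\Omega(n^m)}$. The construction also gives strictly feasible linear matrix inequalities in $m$ variables all of whose solutions have norm $H^{\Omega(n^m)}$.

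*Key words and phrases:* Strict local Pareto minima of order two; Second-order optimality conditions; Separation bounds; Linear matrix inequalities

*2020 Mathematics Subject Classification:* 90C46; 90C29; 90C22

## 1. Introduction

At a strict local Pareto minimum of order two, a notion due to Jiménez [8], every small feasible move from $\bar x$ to $x$ worsens some objective by a fixed multiple of $\|x-\bar x\|^2$. Second-order conditions for this kind of growth go back to Ben-Tal [3] and Jiménez and Novo [9] for twice differentiable data. Less regular data were treated by Ginchev and Ivanov [5] and Constantin [4]. Recently, Luu and Tung [11] stated Fritz John conditions in terms of Páles–Zeidan derivatives. Their necessary condition requires a combination of second-order derivatives to be nonnegative, and their sufficient condition requires it to be positive. These conditions do not say how large the growth constant is, or how small the combination can be without vanishing.

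For integer data of size $H$, both questions ask for a separation bound. Jeronimo, Perrucci and Tsigaridas [7] gave such bounds for general polynomial problems, with an exponent that is exponential in the dimension $n$. For $m$ quadratic functions, the methods of Barvinok [2] and Grigoriev and Pasechnik [6] lead to exponents $n^{O(m)}$. Porkolab and Khachiyan [16] obtained the same exponent for semidefinite programs.

The examples known to us in the opposite direction use repeated squaring (see [7, 14]). There each new function only doubles the exponent, which for fixed $m$ remains at most linear in $n$. The closest construction to ours concerns another problem: Abrams, Landau, Pommersheim and Srivastava [1] found nonsymmetric integer matrices with two eigenvalues at distance $H^{-\Omega(n^2)}$.

Our aim is to find how far the conditions of [11] can be made quantitative. Let $\beta_{\min}(m,n,H)$ be the least positive margin with which the sufficient condition can hold for smooth data of height $H$, as defined in Section 2. We prove that, for $m\ge2$, $n\ge12m^2$ and $H\ge H_m$,

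$$c_m\,n^m\log H\ \le\ \log\frac1{\beta_{\min}(m,n,H)}\ \le\ C_m\,n^m\log H, \tag{1.1}$$

where the positive constants $c_m,C_m,H_m$ depend only on $m$. Thus each additional objective multiplies the exponent by a factor of order $n$. This happens even for bounded coefficients, and even when a weighted sum of the objectives is strictly convex.

Section 2 contains the definitions and two known facts. Section 3 proves the right-hand inequality in (1.1), and Section 4 constructs the problems that give the left-hand one. In Section 5 the construction is applied to the necessary conditions and to linear matrix inequalities.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $I$ for the identity matrix. For a matrix or a column vector, $\|\cdot\|_\infty$ is the largest sum of the absolute values in a row. Constants denoted by $C_m$, or implied by $O_m$, depend only on $m$ and may change from line to line.

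Let $f=(f_1,\dots,f_p)$ and $g_1,\dots,g_l$ be twice continuously differentiable on $\mathbb R^n$, and consider

$$(MP)\qquad \min\{f(x):x\in M\},\qquad M:=\{x\in\mathbb R^n: g_i(x)\le0,\ i=1,\dots,l\}.$$

Following [8], $\bar x\in M$ is a *strict local Pareto minimum of order two* if, for some $\alpha>0$ and all $x\in M\setminus\{\bar x\}$ near $\bar x$,

$$\big(f(x)+\mathbb R^p_+\big)\cap B\big(f(\bar x),\alpha\|x-\bar x\|^2\big)=\emptyset, \tag{2.1}$$

where $B$ denotes an open ball. We call any such $\alpha$ a *growth constant*.

List the functions $f_k-f_k(\bar x)$ and the constraints active at $\bar x$ as $F_1,\dots,F_m$. Put $a_k:=\nabla F_k(\bar x)$, $A_k:=\nabla^2F_k(\bar x)$ and $A(\lambda):=\sum_k\lambda_kA_k$. The data have *height $H$* if all $a_k$ and $A_k$ have integer entries and

$$\|a_k\|_\infty\le H,\qquad \|A_k\|_\infty\le H.$$

The critical cone and the set of Fritz John multipliers are

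$$K:=\{u:a_k^Tu\le0\ \ \forall k\},\qquad \Lambda:=\Big\{\lambda\in\mathbb R^m_+:\sum_k\lambda_k=1,\ \sum_k\lambda_ka_k=0\Big\}.$$

We assume throughout that $K\ne\{0\}$ and $\Lambda\neq\emptyset$, since otherwise first-order conditions decide minimality. The *margin* at $\bar x$ is

$$\beta:=\min_{u\in K,\ \|u\|=1}\ \max_{\lambda\in\Lambda}\ u^TA(\lambda)u. \tag{2.2}$$

**Remark 2.1.** For these data, both Páles–Zeidan derivatives of $F_k$ in the direction $u$ equal $u^TA_ku$. The necessary condition of [11, Theorem 4.1] therefore reads $\beta\ge0$. The sufficient condition of [11, Theorem 5.1] reads $\beta>0$ when its first-order equation is imposed on the whole space and all nonzero critical directions are tested. We use only this classical case. For general $C^1$ data, tests along rays are not sufficient (see [5, Example 4]).

We call $(MP)$ *homogeneous* if it has no constraints, $f_k(x)=\frac12x^TA_kx$ and $\bar x=0$. Then $K=\mathbb R^n$ and $\Lambda$ is the unit simplex. The following relation between $\alpha$ and $\beta$ is standard (compare [3, 9]).

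**Proposition 2.1.** *Let $\beta>0$. Every $\alpha\in(0,\beta/2)$ is a growth constant. If the problem is homogeneous, every growth constant is at most $\sqrt m\,\beta/2$.*

*Proof.* Suppose that (2.1) fails at feasible points $x_j\to\bar x$, $x_j\neq\bar x$. Then $F_k(x_j)\le\alpha\|x_j-\bar x\|^2$ for all $k$. Any limit $u$ of the directions $(x_j-\bar x)/\|x_j-\bar x\|$ lies in $K$. Taylor's formula gives $u^TA(\lambda)u\le2\alpha$ for all $\lambda\in\Lambda$, so $\beta\le2\alpha$.

In the homogeneous case, let $u$ attain (2.2). The distance from $0$ to $f(tu)+\mathbb R^m_+$ is at most $\sqrt m\,\beta t^2/2$. ∎

We also need the mixed resultant. Its existence and degrees are given in [15], and estimate (2.3) is due to Sombra [17, Lemma 1.3].

**Proposition 2.2.** [15, 17] *Let $1\le r\le\nu\le n$. Consider $n+r-1$ forms $P_i$ in $(z,t)\in\mathbb C^n\times\mathbb C^r$, of which $\nu$ are bilinear, $n-\nu$ are linear in $z$ alone and $r-1$ are quadratic in $z$ alone. There is an integer polynomial $\operatorname{Res}$ in their coefficients which vanishes exactly when they have a common zero with $z\ne0$, $t\ne0$. It is homogeneous in the coefficients of each $P_i$. For the three kinds of forms, the degree $D_i$ equals, respectively,*

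$$2^{r-1}\binom{\nu-1}{r-1},\qquad 2^{r-1}\binom{\nu}{r-1},\qquad 2^{r-2}\binom{\nu}{r-1}.$$

*If $\|P_i\|_1$ is the sum of the moduli of the coefficients of $P_i$, then*

$$|\operatorname{Res}|\le\prod_i\|P_i\|_1^{D_i}. \tag{2.3}$$

## 3. A Lower Estimate for the Growth Constant

We begin with a quantitative form of the sufficient condition. It needs no constraint qualification.

**Theorem 3.1.** *Assume that the data of $(MP)$ have height $H\ge2$ at $\bar x$, and that $\beta\ne0$. Then*

$$|\beta|\ge H^{-C_mn^m}.$$

*In particular, if $\beta>0$, then $\bar x$ is a strict local Pareto minimum of order two with growth constant $\frac13H^{-C_mn^m}$.*

**Remark 3.1.** The use of resultants and a deformation follows [7], and the degree count is of the kind found in Nie and Ranestad [13]. We keep track of the number of functions and deform only the diagonals of the Hessians. This gives the exponent $n^m$ with no factor $\log n$.

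*Proof of Theorem 3.1.* Keep $K$ and $\Lambda$ fixed. For a tuple $Z=(Z_1,\dots,Z_m)$ of real symmetric matrices, let $\beta(Z)$ be given by (2.2) with $Z$ in place of $A$. This function is continuous. It satisfies $\beta(Z-vI)=\beta(Z)-v$, where $vI$ is subtracted from every component.

(a) *An algebraic equation for $\beta(Z)=0$.* Suppose that $\beta(Z)=0$ and that the minimum is attained at $u$. Let $V$ be the common kernel of those $a_k^T$ for which $a_k^Tu=0$, and let $\nu:=\dim V$. Points of $V$ near $u$ belong to $K$. So $u$ is a local minimizer on $V$ of the maximum of $z^TZ(\lambda)z$ over the vertices $\lambda$ of $\Lambda$. Hence there are vertices $\lambda^1,\dots,\lambda^r$, with $r\ge1$, and numbers $t_j>0$ such that

$$u^TZ(\lambda^j)u=0\quad(j\le r),\qquad \sum_jt_jZ(\lambda^j)u\perp V. \tag{3.1}$$

Take $r$ minimal. Carathéodory's theorem for cones, applied to $\sum_jt_j\lambda^j$, shows that the $\lambda^j$ are linearly independent. Thus $r\le m$. The projections of the vectors $Z(\lambda^j)u$ on $V$ lie in $V\cap u^\perp$, so Carathéodory's theorem also gives $r\le\nu$.

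Choose $n-\nu$ of the equations $a_k^Tz=0$ which define $V$. By Cramer's rule, $V$ has an integer basis $b_1,\dots,b_\nu$ in which each vector has at most $m+1$ nonzero entries, of modulus at most $m!H^m$. For the same reason we may rescale the $\lambda^j$ to integer vectors with entries at most $m!H^m$. Consider the $n-\nu$ chosen linear equations together with

$$\sum_{j=1}^rt_j\,b_i^TZ(\lambda^j)z=0\quad(i\le\nu),\qquad z^TZ(\lambda^j)z=0\quad(j<r). \tag{3.2}$$

Their resultant is a homogeneous integer polynomial $\mathcal P$ in the entries of $Z$. By (3.1), it vanishes at the given tuple. Only finitely many polynomials $\mathcal P$ arise in this way.

(b) *No $\mathcal P$ vanishes on all diagonal tuples.* Since the $\lambda^j$ are independent, the forms $Q_j(z)=z^TZ(\lambda^j)z$ can be arbitrary complex diagonal forms. Diagonal forms have no common nonzero root, so Bertini's theorem applies on the complexification of $V$. For a general choice, each of the families $Q_1,\dots,Q_{r-1}$ and $Q_1,\dots,Q_r$, restricted to this space, has independent differentials at all its nonzero common roots.

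A solution of the system with $z\neq0$, $t\ne0$ and $t_r=0$ contradicts this for the first family. If $t_r\ne0$, then (3.2) gives $\sum_jt_jQ_j(z)=0$. Hence $Q_r(z)=0$, which contradicts it for the second family.

(c) *The size of the coefficients.* Let $Y$ be a tuple of diagonal matrices with indeterminate diagonal entries, and put

$$\Phi(Y,v):=\mathcal P(A+Y-vI).$$

This integer polynomial is nonzero, because the leading homogeneous part of $\Phi(Y,0)$ is $\mathcal P(Y)$.

Let $v$ and the entries of $Y$ have modulus at most one. Then $\|A_k+Y_k-vI\|_\infty\le H+2$. Each bilinear form in (3.2) therefore has $\|P_i\|_1\le H^{C_m}$. There are at most $2m$ other forms, and they have $\|P_i\|_1\le nH^{C_m}$. All the degrees $D_i$ are at most $(2n)^{m-1}$. Since $n\le H^n$, estimate (2.3) gives

$$|\Phi(Y,v)|\le H^{C_mn^m}=:\mathcal B.$$

By Cauchy's inequalities, all coefficients of $\Phi$ have modulus at most $\mathcal B$.

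(d) *Passage to the limit.* Choose an integer $\kappa\ge2$ larger than the degrees of all the $\mathcal P$. Number the $mn$ diagonal entries of $Y$ and give the $j$-th one the value $\varepsilon^{\kappa^j}$. Distinct monomials in $Y$ become distinct powers of $\varepsilon$. So

$$\Phi(Y(\varepsilon),v)=\varepsilon^a\big(c(v)+\varepsilon R(\varepsilon,v)\big),$$

where $R$ is a polynomial and $c\ne0$ is an integer polynomial with coefficients bounded by $\mathcal B$.

Put $v_\varepsilon:=\beta(A+Y(\varepsilon))$, which tends to $\beta$. By (a), one and the same $\Phi$ vanishes at $(Y(\varepsilon),v_\varepsilon)$ along a sequence $\varepsilon\downarrow0$. Hence $c(\beta)=0$. A nonzero root of $c$ has modulus at least $1/(1+\mathcal B)$, which proves the estimate. The last assertion follows from Proposition 2.1. ∎

**Example 3.2.** Let $m=1$, let $h\geq2$ be an integer, and let

$$2f(x)=x_1^2+\sum_{i<n}(x_{i+1}-hx_i)^2.$$

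The height is $(h+1)^2$. Evaluating at $(1,h,\dots,h^{n-1})$ gives $0<\beta\le h^{-2(n-1)}$. So for one objective a familiar linear recurrence attains the exponent in Theorem 3.1.

## 4. Strict Local Pareto Minima Attaining the Estimate

We now show that Theorem 3.1 is sharp for every number of objectives. Put

$$\eta:=H^{-\frac18\left(n/(8m^2)\right)^m}.$$

**Theorem 4.1.** *For every $m\ge2$ there is $H_m$ with the following property. If $n\ge12m^2$ and $H\ge H_m$, there are two homogeneous problems on $\mathbb R^n$ with $m$ objectives, of height $H$ and with $O_m(1)$ nonzero entries in each row of each $A_k$, such that:*

*(a) For the first problem, $0<\beta\le\eta$. The origin is a strict local Pareto minimum of order two, and every growth constant is at most $\eta$. The set of $\lambda\in\Lambda$ for which $A(\lambda)$ is positive definite is nonempty and has diameter at most $\eta$.*

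*(b) For the second problem, $-\eta\le\beta<0$.*

**Remark 4.1.** Producing a small number and then raising it to a high power is the idea behind Mignotte's polynomials [12] and the matrices of [1]. Here we raise it to a power of order $n$ once for each of the $m-1$ free coordinates of the multiplier. The difficulty is that the resulting nonlinear equations must be enforced from both sides by convex conditions with small coefficients. Identity (4.3) supplies the required change of sign.

Put $d:=m-1$. Let $y^1,\dots,y^d$ be the standard basis of $\mathbb R^d$, let $\mathbf 1$ be their sum, and put $y^m:=-\mathbf 1$. The simplex $\Delta$ with these $m$ vertices contains the origin in its interior. An *integer pencil* is a map $L(y)=L_0+\sum_{i=1}^dy_iL_i$ with symmetric integer matrices $L_i$.

**Lemma 4.2.** *Let $N\ge2$ and $h\ge C_m$ be integers, and let $\sigma\in\{1,-1\}$. There is an integer pencil $L$ of order at most $4m^2(N+1)$, with coefficients $O_m(h^4)$ and with $O_m(1)$ nonzero entries in each row, for which the following hold with some $0<\gamma\le C_mh^{-N^m}$.*

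*(i) There is a vector $u$ with first coordinate $1$ such that $u^TL(y)u=\sigma\gamma$ for all $y\in\mathbb R^d$.*

*(ii) If $\sigma=1$, then $L(\hat y)\succ0$ for some $\hat y\in\Delta$, and the set $\{y:L(y)\succeq0\}$ has diameter $O_m(\gamma)$.*

*(iii) If $\sigma=-1$, then $L(\hat y)+\gamma I\succeq0$ for some $\hat y\in\Delta$.*

*Proof.* (a) *Three rational functions.* Let $T$ be the tridiagonal matrix of order $N+1$ with $3$ on the diagonal and $1$ next to it. Its eigenvalues lie in $(1,5)$, so $W:=(T-I)(5I-T)$ is positive definite. Let $e$ and $e'$ be the first and last coordinate vectors. For $|s|<1/5$, put $R(s):=(I-sT)^{-1}$ and

$$\varphi(s):=e^TR(s)e,\qquad \psi(s):=e^TR(s)e',\qquad \chi(s):=e^TWR(s)e.$$

Reversing the order of the coordinates shows that also $\varphi(s)=e'^TR(s)e'$.

The entries of $T^j$ lie in $[0,5^j]$. Moreover $e^TT^je'=0$ for $j<N$, and $e^TT^Ne'=1$. Expanding $R(s)$ in powers of $s$, we get for $0<s\le1/10$

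$$\varphi(s)\ge1+3s,\qquad 0<\psi(s)\le2(5s)^N, \tag{4.1}$$

$$\varphi'(s)=3+O(s),\qquad \psi'(s)=O(s), \tag{4.2}$$

with absolute implied constants.

Let $w(s):=(1-s)(1-5s)$. Multiplication by $1-\tau s$ verifies that

$$w(s)\Big(1-\frac1{1-\tau s}\Big)=-\tau s+5s^2+s^2\,\frac{(\tau-1)(5-\tau)}{1-\tau s}.$$

Substituting $T$ for $\tau$ and taking the first diagonal entry, we obtain

$$w(s)\big(1-\varphi(s)\big)=-3s+5s^2+s^2\chi(s). \tag{4.3}$$

(b) *A chain of equations.* On the cube $\Omega:=(-1/5,1/5)^d$ define

$$\varphi_0:=1,\quad \psi_0:=h^{-N},\qquad \varphi_i:=\varphi(y_i),\quad \psi_i:=\psi(y_i)\quad(1\le i\le d).$$

Put $\delta:=1/(10m)$ and

$$E_i:=\varphi_i-1-\delta\psi_{i-1}\qquad(1\le i\le d).$$

We solve $E_1=\dots=E_d=0$ successively. Suppose that $0<\psi_{i-1}\le1$ has been determined. By (4.1) and $\varphi(0)=1$, the equation $E_i=0$ has a root with $0<y_i\le\psi_{i-1}/60$. At this root $0<\psi_i\le\psi_{i-1}^N$. We obtain a point $y^*$ with

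$$E_i(y^*)=0,\qquad 0<y_i^*\le h^{-2},\qquad 0<\psi_d(y^*)\le h^{-N^m}. \tag{4.4}$$

For large $h$, it lies in the interior of $\Delta$.

Next put $E:=\sum_iE_i$ and $q(y):=(1+\|y\|^2)/m$, and define

$$G_0:=qE-\sum_{i=1}^dw(y_i)E_i-\sigma\delta\psi_d,\qquad G_i:=E+E_i\quad(1\le i\le d).$$

By (4.4),

$$G_0(y^*)=-\sigma\delta\psi_d(y^*),\qquad G_i(y^*)=0\quad(i\ge1). \tag{4.5}$$

By (4.2) and (4.4), uniformly in $N$,

$$\nabla G_0(y^*)=-3\Big(1-\frac1m\Big)\mathbf 1+O_m(h^{-2}),\qquad \nabla G_i(y^*)=3(\mathbf 1+y^i)+O_m(h^{-2}).$$

The vectors $\mathbf 1+y^i$, $1\le i\le d$, form a basis, and their sum is $m\mathbf 1$. So, for $h\ge C_m$, the gradients $\nabla G_i(y^*)$, $i\ge1$, form a matrix whose inverse has norm $O_m(1)$, and

$$\nabla G_0(y^*)+\sum_{i=1}^d\theta_i\nabla G_i(y^*)=0,\qquad \theta_i=\frac{m-1}{m^2}+O_m(h^{-2})\ge\frac1{4m}. \tag{4.6}$$

(c) *The functions $-G_i$ are Schur complements.* Call a function *elementary* if it has the form

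$$\rho\,b(y)^TP(y)^{-1}b(y),$$

subject to the following requirements:

- $\rho$ is a positive rational number independent of $N$ and $h$;
- $P$ is an integer pencil of order at most $N+1$ which is positive definite on $\Omega$;
- $b$ is an affine vector function with integer coefficients;
- the coefficients of $P$ and $b$ are $O_m(h^4)$, and $b$ and each row of $P$ have at most seven nonzero entries.

The function $4y_i^2$ is elementary of order one. The function $y_i^2\chi(y_i)$ is elementary, with $P=W(I-y_iT)$ and $b=y_iWe$.

Let $\ell$ be an affine function with integer coefficients independent of $N$ and $h$. Then $\ell^2(\varphi_j\pm\psi_j)$ is elementary for $0\le j\le d$. For $j\ge1$, take

$$\rho=\tfrac12,\qquad P=I-y_jT,\qquad b=\ell\cdot(e\pm e').$$

For $j=0$, let $S$ be the tridiagonal matrix of order $N+1$ with diagonal $(h^2,h^2+1,\dots,h^2+1,h^2)$ and with $-h$ next to the diagonal. Direct multiplication gives the formula of Kac, Murdock and Szegő [10],

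$$(h^2-1)S^{-1}=\big(h^{-|i-k|}\big)_{i,k}.$$

So we may take $\rho=\frac12$, $P=(h^2-1)S$ and $b=(h^2-1)\ell\cdot(e\pm e')$.

We claim that each $G_i$ is an affine function plus a sum of elementary functions. Since $\varphi_0=1$,

$$E=\sum_{j=0}^d\varphi_j-m-\delta\sum_{j=0}^{d-1}\psi_j.$$

For $i\ge1$, the coefficient of each $\varphi_j$ in $G_i$ is at least $1$, and that of $\psi_j$ has modulus at most $2\delta$. Thus $G_i$ is a constant plus a positive combination of the $2m$ functions $\varphi_j\pm\psi_j$.

For $G_0$, identity (4.3) gives

$$G_0=\sum_{j=0}^d(q\varphi_j+r_j\psi_j)+\sum_{i=1}^d\big(y_i^2\chi(y_i)+4y_i^2\big)-1-3\sum_{i=1}^dy_i, \tag{4.7}$$

where $r_j:=\delta\big(w(y_{j+1})-q\big)$ for $j<d$, and $r_d:=-\sigma\delta$. Since $|w(s)|\le8(1+s^2)$ for all real $s$, we have on the whole of $\mathbb R^d$

$$|r_j|\le\delta(8m+1)q\le q.$$

Hence $q\pm r_j$ are nonnegative quadratic polynomials in $d$ variables, with rational coefficients independent of $N$ and $h$. Completing squares writes each of them as a sum of at most $m$ terms $\rho\ell^2$. Finally,

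$$q\varphi_j+r_j\psi_j=\tfrac12(q+r_j)(\varphi_j+\psi_j)+\tfrac12(q-r_j)(\varphi_j-\psi_j).$$

So the first sum in (4.7) is a sum of at most $2m^2$ elementary functions. This proves the claim.

Write $G_i=-c_i+\sum_k\rho_kb_k^TP_k^{-1}b_k$, with $c_i$ affine. Let $\mathbf b_i$ be the column obtained by stacking the vectors $\rho_kb_k$, and let $\mathbf P_i$ be the direct sum of the pencils $\rho_kP_k$. Choose an integer $D=D(m)\ge1$ which clears all denominators, and put

$$L^{(i)}:=D\begin{pmatrix}c_i&\mathbf b_i^T\\ \mathbf b_i&\mathbf P_i\end{pmatrix},\qquad L:=L^{(0)}\oplus\dots\oplus L^{(d)}.$$

On $\Omega$, the lower right block of $L^{(i)}$ is positive definite, and its Schur complement is $-DG_i$. The order of $L$ is at most

$$(2md+2m^2+d)(N+1)+d+m\le4m^2(N+1).$$

The bounds on the coefficients and on the number of nonzero entries follow from the definition of elementary functions.

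(d) *Verification of (i)–(iii).* Put $\gamma:=D\delta\psi_d(y^*)$. It has the required size by (4.4). Let

$$v_i:=\big(1,\,-\mathbf P_i(y^*)^{-1}\mathbf b_i(y^*)\big).$$

The affine function $v_i^TL^{(i)}(y)v_i$ is at least $-DG_i(y)$ on $\Omega$, with equality at $y^*$. It is therefore the linearization of $-DG_i$ at $y^*$:

$$v_i^TL^{(i)}(y)v_i=-D\big(G_i(y^*)+\nabla G_i(y^*)^T(y-y^*)\big)\qquad(y\in\mathbb R^d). \tag{4.8}$$

By (4.5) and (4.6), the vector $u:=(v_0,\sqrt{\theta_1}\,v_1,\dots,\sqrt{\theta_d}\,v_d)$ satisfies (i).

Let $\sigma=1$. Choose $\xi$ with $\nabla G_i(y^*)^T\xi=-1$ for all $i\ge1$. For small $t>0$, the point $\hat y:=y^*+t\xi$ lies in $\Omega\cap\Delta$, and all of $G_0,\dots,G_d$ are negative there. Hence $L(\hat y)\succ0$.

If $L(y)\succeq0$, the numbers (4.8) are nonnegative, and their sum with weights $1,\theta_1,\dots,\theta_d$ is $\gamma$. So $|\nabla G_i(y^*)^T(y-y^*)|\le4m\gamma$ for $i\ge1$. This gives $\|y-y^*\|=O_m(\gamma)$ and proves (ii).

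Let $\sigma=-1$. At $\hat y:=y^*$ the Schur complements are $-\gamma,0,\dots,0$. Adding $\gamma$ to the first diagonal entry makes $L(\hat y)$ positive semidefinite, which proves (iii). ∎

*Proof of Theorem 4.1.* Put $N:=\lfloor n/(4m^2)\rfloor-1$ and $h:=\lfloor H^{1/5}\rfloor$. Then $N\ge2$ and $N\ge n/(8m^2)$. Take the pencil of Lemma 4.2 and enlarge it to order $n$ by a constant identity block. This preserves (i)–(iii). Define

$$A_k:=L(y^k),\qquad f_k(x):=\tfrac12x^TA_kx\qquad(k=1,\dots,m).$$

If $H_m$ is large enough, then $\|A_k\|_\infty\le C_mh^4\le H$ and $h\ge H^{1/6}$. Since $N^m\ge4$, we also have

$$C_m\gamma\le h^{1-N^m}\le H^{-N^m/8}\le\eta. \tag{4.9}$$

The map $\lambda\mapsto\sum_k\lambda_ky^k$ is an affine bijection from $\Lambda$ onto $\Delta$, and $A(\lambda)=L(\sum_k\lambda_ky^k)$.

For $\sigma=1$, property (ii) gives $\beta>0$ and the assertion about multipliers. Property (i) gives $\beta\le\gamma/\|u\|^2\le\gamma$. Proposition 2.1 and (4.9) complete the proof of (a).

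For $\sigma=-1$, property (i) gives $\beta<0$, and (iii) gives $\beta\ge-\gamma$. This proves (b). ∎

Theorems 3.1 and 4.1 together prove (1.1).

**Example 4.3.** Let $m=2$ and $\sigma=1$. Then $y$ is a scalar and $E=\varphi(y)-1-h^{-N}/20$. Near the origin, $L(y)\succ0$ means

$$-\frac{\psi(y)}{20\,(w(y)-q(y))}<E(y)<0.$$

These inequalities describe an interval with right endpoint $y^*\approx h^{-N}/60$. Its length is $O(\psi(y^*))=O(h^{-N^2})$. A weighted sum of the two objectives is strictly convex only for the weights which correspond to this interval.

## 5. Consequences for Necessary Conditions and Linear Matrix Inequalities

To reject a point by the necessary conditions of [11], one exhibits a critical direction at which they fail. For a homogeneous problem, the dual condition fails at $z$ exactly when $z^TA_kz<0$ for all $k$. We call such a $z$ a *refuting direction*. It is a direction of descent for every objective.

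**Corollary 5.1.** *If a homogeneous problem of height $H\ge2$ has a refuting direction, it has one in $\mathbb Z^n$ of norm at most $H^{C_mn^m}$. Under the assumptions of Theorem 4.1, there is a homogeneous problem of height $H$ which has refuting directions, but none in $\mathbb Z^n$ of norm less than $\eta^{-1/2}$.*

*Proof.* In the first assertion we have $-H\le\beta<0$. Let $u$ attain (2.2), put $t:=2nH/|\beta|$, and let $z$ be an integer point nearest to $tu$. Then, for all $k$,

$$z^TA_kz\le\beta t^2+H\big(t\sqrt n+n/4\big)<0.$$

Theorem 3.1 bounds $t$, and hence $\|z\|$.

For the second assertion, take the problem of Theorem 4.1(b). An integer refuting direction satisfies

$$-1\ge\max_kz^TA_kz\ge-\eta\|z\|^2. \qquad ∎$$

This problem is specified by $O_m(n\log(nH))$ bits, while every integer refuting direction has an entry with at least $c_mn^m\log H$ bits.

**Corollary 5.2.** *Under the assumptions of Theorem 4.1, there is a strictly feasible linear matrix inequality in $m$ variables, of order $n+1$ and with integer coefficients of modulus at most $H$, all of whose solutions have norm at least $1/\eta$.*

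*Proof.* Let $L$ be the pencil of order $n$ used for Theorem 4.1(a), and let $e_1$ be the first coordinate vector. In the variables $(y,t)\in\mathbb R^{m-1}\times\mathbb R$, consider

$$\begin{pmatrix}L(y)&e_1\\ e_1^T&t\end{pmatrix}\succeq0.$$

The inequality holds strictly at $(\hat y,t)$ for large $t$. For any solution, restrict the quadratic form to the span of $(u,0)$ and $(0,1)$. Lemma 4.2(i) gives

$$\begin{pmatrix}\gamma&1\\1&t\end{pmatrix}\succeq0.$$

Hence $t\ge1/\gamma\ge1/\eta$. ∎

**Remark 5.1.** Porkolab and Khachiyan [16] proved that a feasible system of this kind has a solution whose norm has logarithm at most $n^{O(m)}\log H$. Corollary 5.2 shows that the power of $n$ in this bound must be at least $m$. In Khachiyan's example, analysed by Pataki and Touzov [14], each variable contributes only a factor of two to the logarithm.

## 6. Conclusions

The conditions of Luu and Tung [11] test the sign of a second-order margin. For twice continuously differentiable data of height $H$, with a fixed number $m$ of objectives and active constraints, we have shown that the least positive margin is $H^{-\Theta(n^m)}$ once $n$ and $H$ exceed thresholds depending on $m$. The same order is the best possible guarantee for the growth constant under the sufficient condition. It is attained by sparse quadratic objectives with a strictly convex weighted sum.

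Two finer questions remain open. We have not determined the best dependence of the constants in (1.1) on $m$. Also, if $H$ bounds the individual entries of the Hessians instead of their row sums, our results place the logarithm in (1.1) between $c_mn^m\log H$ and $C_mn^m\log(nH)$. These bounds have the same order for $H\ge n$, but differ by a factor $\log n$ for bounded $H$.
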